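# The four invariance groups of multivariate dependence measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence of two random vectors survives every one-to-one transformation of either vector, while distance correlation is invariant only under similarities. We determine how much more invariance a measure of dependence can have. Consider any coefficient that characterizes independence, is weakly continuous on distributions with densities, and is invariant under the similarities of $\mathbb R^p$, $p\ge2$. We prove that the group of all measurable transformations preserving it is the similarity, affine, Möbius or projective group. No formula is assumed for the coefficient, and no continuity for the transformations. All four groups occur, the last two for covariances with respect to suitable stochastic processes. Under any other group containing the similarities, an invariant statistic that is continuous almost everywhere cannot depend on the $X$ sample. If the coefficient is required to be continuous at all nondegenerate distributions, the invariance of distance correlation cannot be enlarged at all.

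*Key words and phrases.* Distance correlation, Brownian covariance, independence, invariance, Möbius group, projective group, multivariate ranks.

## 1. Introduction

Whether $X$ and $Y$ are independent does not depend on the coordinates in which they are recorded. Rényi [13] therefore required a measure of dependence to be invariant under all one-to-one measurable transformations. Maximal correlation meets this requirement, but it is not a continuous function of the distribution.

Distance correlation $\mathcal R$ (Székely, Rizzo and Bakirov [18]) is continuous, characterizes independence in every dimension, and is invariant under similarities. Székely and Rizzo [16] identified the underlying covariance with covariance with respect to Brownian motion, and described two ways of gaining invariance. Standardizing the vectors gives affine invariance, studied further by Dueck, Edelmann, Gneiting and Richards [5]. For real variables, passing to ranks gives invariance under all monotone maps. This paper determines how far one can go for random vectors, with any coefficient whatever.

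In each dimension $p\ge2$ there are exactly four possibilities.

| Invariance group | Maps | A coefficient with exactly this group |
|---|---|---|
| $\mathrm{Sim}$ | $a+bCx$, with $b>0$ and $C$ orthogonal | distance correlation |
| $\mathrm{Aff}$ | $a+Mx$, with $M$ invertible | affine distance correlation |
| $\mathrm{Mob}$ | products of similarities and the inversion $x/\lvert x\rvert^2$ | Möbius covariance (Section 3) |
| $\mathrm{Proj}$ | invertible maps $(a+Mx)/(c+\langle b,x\rangle)$ | projective covariance (Section 3) |

The closest statistical work is that of Móri and Székely [10]. They proposed continuity and similarity invariance as axioms, and proved that continuity on all bounded nonconstant variables is incompatible with Rényi's requirement. Székely and Rizzo [17] proved a uniqueness theorem within the class of weighted $L_2$ distances between characteristic functions. Our classification covers all continuous coefficients and all groups between the similarities and Rényi's group.

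It follows from a theorem on transformation groups. A group of measurable transformations that contains the similarities is either one of the four above, or can move any finite configuration of points approximately onto any other. The counterpart for Lie algebras of smooth vector fields is classical; see Singer and Sternberg [15], Ogievetsky [11], and Boniver and Lecomte [2]. Related questions for groups of homeomorphisms were studied by Giblin and Markovic [6], Kwakkel and Tal [8], and Le Roux [9]. Our transformations are only measurable, and the main work is to obtain continuity, and then smoothness, from the existence of a single invariant.

The classification is stated in Section 2. The two new covariances are introduced in Section 3, and consequences for distance correlation and for tests are given in Section 4. The group theorem is proved in the Appendix.

## 2. Dependence measures and their invariance groups

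### 2.1. Definitions

*Notation.* Throughout, $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, with $p\ge2$ and $q\ge1$. Primed random variables are independent copies. Lebesgue measure is $\lambda$, and $B_R$ is the closed ball of radius $R$ about the origin. Let $\mathcal P$ be the class of distributions of $(X,Y)$ that have a density and bounded support. A small class makes the classification stronger, since less is demanded of the coefficient.

**Definition 1.** A *dependence measure* is a real function $\mathcal D(X,Y)$ of the distribution of $(X,Y)$, defined on $\mathcal P$, such that:

(i) $\mathcal D(X,Y)=0$ if and only if $X$ and $Y$ are independent.

(ii) If $(X_k,Y_k)\to(X,Y)$ in distribution, and all these distributions belong to $\mathcal P$ and are supported in one bounded set, then $\mathcal D(X_k,Y_k)\to\mathcal D(X,Y)$.

(iii) $\mathcal D(s(X),Y)=\mathcal D(X,Y)$ for every $s\in\mathrm{Sim}$.

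A *transformation* is a Borel bijection $g$ between two conull Borel subsets of $\mathbb R^p$ such that $g$ and $g^{-1}$ preserve null sets. The last condition says that distributions with densities go to distributions with densities. Transformations that agree almost everywhere are identified.

**Definition 2.** The *invariance group* $G(\mathcal D)$ consists of the transformations $g$ for which
$$\mathcal D(g(X),Y)=\mathcal D(X,Y)$$
whenever both distributions belong to $\mathcal P$.

This set is closed under inversion. It is also closed under composition: if $g,h\in G(\mathcal D)$ and both $X$ and $gh(X)$ are bounded, condition on $|h(X)|\le r$, let $r\to\infty$, and use (ii).

**Definition 3.** A group $G$ of transformations is *scrambling* if, for every $N$ and all nonempty open sets $A_1,\dots,A_N,A_1',\dots,A_N'$ in $\mathbb R^p$, some $g\in G$ satisfies
$$\lambda\bigl(g(A_i)\cap A_i'\bigr)>0,\qquad i=1,\dots,N.$$

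### 2.2. The four groups

**Theorem 1.** *Let $p\ge2$. A group of transformations of $\mathbb R^p$ that contains $\mathrm{Sim}$ is either scrambling or equal to one of $\mathrm{Sim}$, $\mathrm{Aff}$, $\mathrm{Mob}$, $\mathrm{Proj}$.*

The proof is in the Appendix.

**Theorem 2.** *The invariance group of every dependence measure is one of $\mathrm{Sim}$, $\mathrm{Aff}$, $\mathrm{Mob}$, $\mathrm{Proj}$.*

*Proof.* Suppose that $G(\mathcal D)$ is scrambling. Divide $[0,1]^p$ into $k^p$ equal open cubes $Q_i$. Apply Definition 3 to all pairs $(Q_i,Q_j)$. This gives $g_k\in G(\mathcal D)$ such that every set $Q_i\cap g_k^{-1}(Q_j)$ has positive measure. Let the distribution of $X_k$ be the equal mixture of the uniform distributions on these sets. Then $(X_k,g_k(X_k))$ converges in distribution to a pair $(X,X')$ of independent uniform vectors.

Let $\eta$ be uniform on $[0,1]^q$ and independent of these vectors. Obtain $Y_k$ by adding the first coordinate of $X_k$ to the first coordinate of $\eta$, and obtain $Y$ from $X$ in the same way. By (ii),
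$$\mathcal D(X,Y)=\lim_k\mathcal D(X_k,Y_k)=\lim_k\mathcal D(g_k(X_k),Y_k)=\mathcal D(X',Y).$$
The pair $(X,Y)$ is dependent and $(X',Y)$ is independent, contradicting (i). Theorem 1 now applies. ∎

The restriction $p\ge2$ is necessary, as rank distance correlation shows. Continuity is also necessary, as maximal correlation shows.

## 3. Möbius covariance and projective covariance

### 3.1. Definition of the covariances

Let $U$ and $V$ be bounded random fields on $\mathbb R^p$ and $\mathbb R^q$, independent of each other and of $(X,Y)$. The covariance with respect to $(U,V)$, introduced in [16], is given by
$$\operatorname{Cov}^2_{U,V}(X,Y)=E\Bigl[\operatorname{Cov}\bigl(U(X),V(Y)\mid U,V\bigr)^2\Bigr].\tag{3.1}$$
With Brownian motions in place of $U$ and $V$, the same formula gives the squared distance covariance $\mathcal V^2(X,Y)$. We use fields built from the marginal distributions.

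Put $\phi(x)=(1,x)\in\mathbb R^{p+1}$ and $\chi(x)=(1,x,|x|^2)\in\mathbb R^{p+2}$. For independent copies $X_1,X_2,\dots$ of $X$, define
$$
\begin{aligned}
U_{\rm M}(x)&=\operatorname{sgn}\det[\chi(x),\chi(X_1),\dots,\chi(X_{p+1})],\\
U_{\rm P}(x)&=\operatorname{sgn}\det[\phi(x),\phi(X_1),\dots,\phi(X_p)]\cdot
\operatorname{sgn}\det[\phi(x),\phi(X_{p+1}),\dots,\phi(X_{2p})].
\end{aligned}
$$
The first field records the side of a random sphere on which $x$ lies. The second records which of the two double wedges between two random hyperplanes contains $x$. Define $V_{\rm M}$ and $V_{\rm P}$ likewise from independent copies of $Y$.

**Definition 4.** The *Möbius covariance* is $\mathcal V_{\rm M}=\operatorname{Cov}_{U_{\rm M},V_{\rm M}}$. The *projective covariance* is $\mathcal V_{\rm P}=\operatorname{Cov}_{U_{\rm P},V_{\rm P}}$.

Averaging squared covariances of sets chosen from the data goes back to Blum, Kiefer and Rosenblatt [1]. Multivariate relatives include projection correlation [19] and ball covariance [12]. Gieser and Randles [7] used hyperplanes through data points to obtain affine invariance.

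### 3.2. Properties of the covariances

**Theorem 3.** *On the class of all distributions whose two marginals have densities, without moment conditions, the following hold.*

(i) *$\mathcal V_{\rm M}$ is invariant under Möbius maps of $X$ and of $Y$. Likewise $\mathcal V_{\rm P}$ is invariant under projective maps.*

(ii) *Both are weakly continuous, and their squares have unbiased U-statistic estimators with bounded kernels.*

(iii) *Each vanishes if and only if $X$ and $Y$ are independent.*

*Proof.* (i) A Möbius map satisfies $\chi(g(x))=c(x)M\chi(x)$, with $M$ invertible and $c(x)>0$. It suffices to check this for similarities, where $c=1$, and for the inversion, where $c(x)=|x|^{-2}$. A projective map satisfies $\phi(g(x))=c(x)M\phi(x)$ with $c(x)\ne0$, and the sign of $c(x)$ cancels between the two factors of $U_{\rm P}$. In both cases, applying $g$ to $x$ and to all the $X_i$ multiplies the field by a sign that does not depend on $x$. This leaves (3.1) unchanged.

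(ii) The conditional covariance in (3.1) is $E[U(X)(V(Y)-V(Y'))\mid U,V]$. Hence (3.1) is the expectation of a polynomial in signs of determinants, each formed from distinct members of a finite sample from $(X,Y)$. The determinants are nonzero almost surely. Thus the kernel is bounded and almost surely continuous, which gives both assertions.

(iii) Independence makes (3.1) zero. Conversely, suppose it is zero. Let $\mu,\nu$ be the marginals, and regard $U,V$ as random elements of $L_1(\mu),L_1(\nu)$. Since they are independent and bounded,
$$\operatorname{Cov}(u(X),v(Y))=0$$
for all $u$ and $v$ in the supports of their distributions. We show that the support of $U$ contains $\operatorname{sgn}\ell$ or $-\operatorname{sgn}\ell$ for every affine function $\ell\not\equiv0$.

Let $\psi$ be $\phi$ or $\chi$, with values in $\mathbb R^d$, and write $\ell=\langle a,\psi\rangle$. Almost surely, any $d$ of the vectors $\psi(X_i)$ are linearly independent and no $\ell(X_i)$ is zero. For $n\ge d$, the polyhedral cone
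$$\{b:\ \ell(X_i)\langle b,\psi(X_i)\rangle\ge0,\ i=1,\dots,n\}$$
contains $a$ and contains no line. It therefore has an extreme ray, spanned by a vector $b_n$ orthogonal to exactly $d-1$ of these $\psi(X_i)$. Up to sign, $\operatorname{sgn}\langle b_n,\psi\rangle$ is the determinant sign built from those $d-1$ points. It agrees with $\operatorname{sgn}\ell$ at the other $n-d+1$ points. By the uniform law of large numbers for Vapnik–Chervonenkis classes, it converges to $\operatorname{sgn}\ell$ in $L_1(\mu)$ almost surely.

All determinant signs built from the sample lie almost surely in the support of their common distribution. This proves the claim for $U_{\rm M}$. For $U_{\rm P}$, apply it to the first factor with $\ell$ and to the independent second factor with the constant function 1.

The same holds for $V$. Consequently $\langle t,X\rangle$ and $\langle s,Y\rangle$ are independent for all $t,s$, and the joint characteristic function factors. ∎

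### 3.3. All four groups occur

Write $\mathcal R^*(X,Y)=\mathcal R(\Sigma_X^{-1/2}X,\Sigma_Y^{-1/2}Y)$ for affine distance correlation, where $\Sigma_X,\Sigma_Y$ are the covariance matrices.

**Theorem 4.** *The coefficients $\mathcal R$, $\mathcal R^*$, $\mathcal V_{\rm M}$, $\mathcal V_{\rm P}$ are dependence measures. Their invariance groups are $\mathrm{Sim}$, $\mathrm{Aff}$, $\mathrm{Mob}$, $\mathrm{Proj}$, respectively.*

*Proof.* The last two cases follow from Theorems 2 and 3, since $\mathrm{Mob}$ and $\mathrm{Proj}$ are maximal in the list.

Let $\Delta$ be the joint distribution minus the product of its marginals. By Theorems 7 and 8 of [16],
$$\mathcal V^2(X,Y)=\iint|x-x'|\,|y-y'|\,d\Delta(x,y)\,d\Delta(x',y').\tag{3.2}$$
This vanishes exactly under independence [18], and $\mathcal R^2(X,Y)=\mathcal V^2(X,Y)/(\mathcal V(X,X)\mathcal V(Y,Y))$. It follows that $\mathcal R$ and $\mathcal R^*$ satisfy Definition 1, and that $\mathcal R^*$ is affine invariant.

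Let $g\in G(\mathcal R)$. By Theorem 2 it is a rational map. Take $X$ uniform on a closed ball on which $g$ is smooth. Let $Y$ have conditional density $1+u(X)v(y)$ on $[0,1]^q$, where $v\ne0$ is fixed, $|u|,|v|\le1$, and $Eu(X)=\int v=0$. The marginals do not depend on $u$, and (3.2) is a fixed nonzero multiple of
$$E[u(X)u(X')|X-X'|].$$
Invariance for all such $u$ makes the doubly centered distance kernels of $X$ and $g(X)$ proportional. Thus, on the ball,
$$|g(x)-g(x')|=c|x-x'|+a(x)+a(x')$$
for a constant $c>0$ and a continuous function $a$. Setting $x=x'$ gives $a=0$, so $g$ is a similarity.

For $g\in G(\mathcal R^*)$, the same argument shows that the standardized versions of $X$ and $g(X)$ are related by a similarity. Hence $g$ is affine. ∎

## 4. Applications

### 4.1. The invariance of distance correlation is maximal

Distance correlation satisfies (i) and (ii) of Definition 1 on all bounded distributions with nonconstant $X$ and $Y$, including discrete ones. No coefficient with this property admits even one more transformation.

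**Corollary 1.** *If a dependence measure extends to all bounded distributions with nonconstant $X$ and $Y$, and still satisfies* (i) *and* (ii) *there, then its invariance group is $\mathrm{Sim}$.*

*Proof.* By Theorem 2 it is enough to exclude affine and Möbius invariance. We use collapsing arguments in the spirit of [10].

For affine maps, take the dependent pair $(X,Y)$ in the proof of Theorem 2 and multiply the first coordinate of $X$ by $\varepsilon\to0$. The limit is nonconstant and independent of $Y$.

For Möbius maps, take a dependent pair in $\mathcal P$ with $1\le|X|\le2$, and an independent fair coin $\beta\in\{0,1\}$. Put
$$X_\varepsilon=\beta X+(1-\beta)\varepsilon X',\qquad g_\varepsilon(x)=\varepsilon x/|x|^2.$$
Then $X_\varepsilon\to\beta X$, which is dependent on $Y$. But $g_\varepsilon(X_\varepsilon)\to(1-\beta)X'/|X'|^2$, which is independent of $Y$.

In both cases invariance contradicts (i) and (ii). ∎

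### 4.2. Invariant tests

Theorem 1 also applies at each fixed sample size, without reference to a population coefficient.

**Corollary 2.** *Let $G\supset\mathrm{Sim}$ be a group of transformations other than the four groups. Let $T(\mathbf x,\mathbf y)$ be a statistic of $n$ pairs that is continuous almost everywhere. Suppose that for every $g\in G$,*
$$T(g(x_1),\dots,g(x_n),\mathbf y)=T(x_1,\dots,x_n,\mathbf y)\quad\text{almost everywhere}.$$
*Then $T$ is almost everywhere a function of $\mathbf y$ alone. In particular, its distribution under any alternative with a density is the same as under independence with the same marginals.*

*Proof.* Suppose $T$ is continuous at $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y)$, with different values. Choose neighborhoods $\prod A_i\times O$ and $\prod A_i'\times O$ on which it takes disjoint sets of values. By Theorem 1, $G$ is scrambling, so some $g\in G$ carries a subset of positive measure of the first neighborhood into the second. This contradicts invariance. Fubini's theorem finishes the proof. ∎

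### 4.3. Examples

**Example 1.** Let $g$ cube the first coordinate and leave the others unchanged. It belongs to none of the four groups. By Corollary 2, an almost everywhere continuous statistic that is invariant under $g$ and the similarities ignores the $X$ sample. The same holds for a statistic that is both affine and Möbius invariant.

**Example 2 (Ranks).** Rank tests on the line are distribution free because monotone maps act transitively on positive densities. The four groups are finite dimensional and do not act transitively on densities. So in dimension two or more, this explanation of distribution freeness is incompatible with similarity invariance. The optimal transport tests of Deb and Sen [4] and Shi, Drton and Han [14] are consistent with this conclusion. They are distribution free because the sample is assigned to a fixed grid.

## 5. Summary

In dimension at least two, a continuous measure of dependence that respects similarities has one of four invariance groups. Distance correlation has the only one compatible with continuity at all nondegenerate distributions. On distributions with densities there are two maximal groups, Möbius and projective. Both are attained by covariances with respect to stochastic processes.

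We have not treated groups that omit some similarities. We also do not know whether Corollary 2 holds for statistics that are merely measurable.

## Appendix: Proof of Theorem 1

A group that is not scrambling preserves a nontrivial set of point configurations. We show that this forces its elements to be continuous. A normal vector to the invariant set then gives an inequality for their displacements, and this inequality forces them to be smooth.

For $f\in L_1(\mathbb R^p)$, let $g_*f$ be the density of the image of $f\,d\lambda$ under $g$. Write $g_k\to g$ if $g_{k*}f\to g_*f$ in $L_1$ for every $f$. The operators $g_*$ are invertible isometries, so this convergence respects products and inverses. It is implied by convergence in any of the four Lie groups.

Transformations act on configurations $\mathbf x=(x_1,\dots,x_m)$ point by point. Let $\mathcal M_m$ be the space of Borel subsets of $(\mathbb R^p)^m$ modulo null sets, with metric $\gamma(A\triangle A')$, where $\gamma$ is standard Gaussian measure.

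The action on $\mathcal M_m$ is jointly continuous. To see this, let $g_k\to g$ and $A_k\to A$. Convergence of the operators extends to $L_1((\mathbb R^p)^m)$ by taking tensor products. Since $(g_k^{-1})_*\gamma$ converges in $L_1$, we have $\gamma(g_kA_k\triangle g_kA)\to0$. Also $1_{g_kA}\to1_{gA}$ in the weak* topology of $L_\infty$, which for indicators implies convergence in $\mathcal M_m$.

### A.1. Automatic continuity

**Lemma 1.** *Let $F\subset(\mathbb R^p)^N$ be a Borel set that is neither null nor conull. Let $H$ be the group of transformations preserving $F$ modulo null sets, and suppose $H\supset\mathrm{Sim}$.*

(i) *Each $h\in H$ has a version that is a homeomorphism between conull open sets, and whose inverse is the corresponding version of $h^{-1}$.*

(ii) *If $h_k\to\mathrm{id}$ in $H$, then on every ball these versions are defined for large $k$ and converge uniformly to the identity.*

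*Proof.* For each $j$, consider the vectors $v$ such that translating only the $j$th point by $v$ preserves $F$ modulo null sets. This set of vectors is invariant under rotations and dilations, so it is $\{0\}$ or $\mathbb R^p$. It cannot be $\mathbb R^p$ for every $j$, since $F$ is nontrivial. Suppose it is $\{0\}$ for $j=1$; in particular $N\ge2$.

Let $\tau_x$ denote translation by $x$. Since $F$ is invariant under simultaneous translations, there is $S\in\mathcal M_{N-1}$ such that the section of $F$ at $x_1=x$ is $\tau_xS$ for almost every $x$. Define $\iota(x)=\tau_xS$ for all $x$. This map is continuous, and it is injective by the choice of the first point. By Fubini's theorem, every $h\in H$ satisfies
$$h\iota(x)=\iota(h(x))\quad\text{for almost every }x.\tag{A.1}$$
For similarities, (A.1) holds for all $x$ by continuity. Let $Z$ be the closure of $\iota(\mathbb R^p)$. By (A.1), $H$ preserves $Z$.

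We use an argument of Mautner type. Suppose $|x_k|\to\infty$ and $\iota(x_k)\to z$. For any $v$, there are linear similarities $s_k\to\mathrm{id}$ with $s_kx_k=x_k+v$. Hence
$$\tau_vz=\lim_k\iota(x_k+v)=\lim_ks_k\iota(x_k)=z.$$
No point of $\iota(\mathbb R^p)$ is fixed by translations. Thus $\iota(x_k)\to\iota(x)$ forces $(x_k)$ to be bounded, and then $x_k\to x$. Moreover, $Z\setminus\iota(\mathbb R^p)$ is exactly the set of points of $Z$ fixed by all translations, which is closed.

So $\iota$ identifies $\mathbb R^p$ homeomorphically with an open subset of $Z$. The homeomorphism $h$ of $Z$, restricted to $\mathbb R^p\cap h^{-1}(\mathbb R^p)$, is the version required in (i). Joint continuity of the action on $Z$ gives (ii). ∎

Now let $G\supset\mathrm{Sim}$ be a group that is not scrambling. There are nonempty open sets $A=\prod A_i$ and $A'=\prod A_i'$ in some $(\mathbb R^p)^N$ such that $gA\cap A'$ is null for all $g\in G$. The essential union $F_0$ of the sets $gA$ is $G$-invariant and nontrivial. Let $F$ be the support of Lebesgue measure restricted to $F_0$. It is closed, contains $A$, and misses $A'$.

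By Lemma 1 for $F_0$, each $g\in G$ is a homeomorphism between conull open sets, preserving null sets in both directions. It therefore preserves the support $F$ on its domain.

From now on, $H\supset G$ is the group of all transformations preserving this $F$ modulo null sets, with the versions given by Lemma 1 for $F$. Since $F$ is the support of Lebesgue measure restricted to $F$, the same reasoning gives
$$\mathbf x\in F\ \Longrightarrow\ h\mathbf x\in F\quad\text{whenever }h\in H\text{ is defined at all points of }\mathbf x.\tag{A.2}$$

### A.2. Normals

Call $(\mathbf x,\xi)$, with $\mathbf x\in F$ and $\xi\in(\mathbb R^p)^N$, a *normal* if for some $K$,
$$\sum_i\langle\xi_i,y_i-x_i\rangle\le K\sum_i|y_i-x_i|^2\qquad\text{for all }\mathbf y\in F.\tag{A.3}$$
For $\xi\ne0$, this says that a ball touches $F$ at $\mathbf x$ from the direction $\xi$. A similarity $s(x)=a+bCx$ carries this normal to the normal $(s\mathbf x,C\xi)$, with constant $K/b$.

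We use Bony's theorem ([3], Théorème 2.1): *if a smooth vector field on an open set $O$ is orthogonal to every normal at every point of $F\cap O$, then each of its integral curves in $O$ that meets $F$ is contained in $F$.*

**Lemma 2.** *After relabeling the points, there is a normal $(\mathbf x,\xi)$ with $\xi_1\ne0$ and $x_1$ outside the convex hull of $x_2,\dots,x_N$.*

*Proof.* Suppose not. Apply Bony's theorem on the open set where $x_j$ is outside the convex hull of the other points, using constant fields that move only $x_j$. The complement of a compact convex set is connected, since $p\ge2$. Therefore, moving one point between any two positions outside the hull of the others does not affect membership in $F$.

Choose $\mathbf x\in F$ and $\mathbf y\notin F$, each consisting of points with distinct first coordinates. Choose distinct points $z_1,\dots,z_N$ on a large sphere enclosing all $x_i,y_i$, with first coordinates smaller than all of theirs. Move each $x_i$ to $z_i$, in decreasing order of the first coordinate of $x_i$. At every step, both positions are outside the hull of the other points. Thus $\mathbf z\in F$. Starting from $\mathbf y$ gives $\mathbf z\notin F$, a contradiction. ∎

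Call this the *distinguished normal*. We normalize it so that $x_1=0$ and $|\xi_1|=1$.

### A.3. Tangent vector fields

Let $\mathfrak g$ be the space of smooth vector fields $W$ on $\mathbb R^p$ satisfying
$$\sum_i\langle\xi_i,W(x_i)\rangle=0\quad\text{for every normal }(\mathbf x,\xi).\tag{A.4}$$

**Lemma 3.** *The space $\mathfrak g$ is the Lie algebra of one of the four groups.*

*Proof.* The velocity of a smooth curve in $F$ is orthogonal to the normals at its interior parameter values. Together with Bony's theorem, this shows that $W\in\mathfrak g$ exactly when its local flow preserves $F$. If $W,W'\in\mathfrak g$ have flows $\varphi_t,\psi_r$, the curve $r\mapsto\varphi_{-t}\psi_r\varphi_t\mathbf x$ lies in $F$ for $\mathbf x\in F$ and small $r,t$. Differentiating in $r$ and then in $t$ shows that $[W,W']\in\mathfrak g$.

Thus $\mathfrak g$ is a Lie algebra. It contains the infinitesimal similarities, is invariant under similarities, and is closed under pointwise limits. Differentiating (A.4) for $W(a+\varepsilon x)$ with respect to $\varepsilon$ shows that every homogeneous Taylor component of $W$, at any point $a$, belongs to $\mathfrak g$. By Lemma 2,
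$$\text{no }W\in\mathfrak g\text{ has }W(x_2)=\dots=W(x_N)=0\text{ and }\langle\xi_1,W(x_1)\rangle\ne0\tag{A.5}$$
for the distinguished normal.

The traceless symmetric matrices are irreducible under orthogonal conjugation. So the linear fields in $\mathfrak g$ are either the sums of scalar and skew matrices, or all matrices.

*Case 1: scalar plus skew.* Every $W\in\mathfrak g$ is a conformal vector field. For $p\ge3$, Liouville's theorem says that it is an infinitesimal similarity plus a field $2\langle b,x\rangle x-|x|^2b$.

For $p=2$, $W$ is an entire function of $z\in\mathbb C$. If $W'''\not\equiv0$, Taylor components and rotations give all complex multiples of $z^3$ and $z^2$. The identity $[z^2\partial,z^j\partial]=(j-2)z^{j+1}\partial$ then gives all complex polynomials, contrary to (A.5). Thus the same description holds for $p=2$.

By rotation invariance, either all vectors $b$ occur or only $b=0$. We obtain the algebra of $\mathrm{Mob}$ or $\mathrm{Sim}$.

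*Case 2: all matrices.* Now $F$ and $\mathfrak g$ are invariant under all invertible linear maps. Suppose a homogeneous quadratic field $W\in\mathfrak g$ has $W(x)$ not parallel to $x$ for some $x$. Choose linear coordinates $t_1,\dots,t_p$ with $x=e_2$ and $W(x)=e_1$. For $D_\varepsilon=\operatorname{diag}(\varepsilon^2,1,\varepsilon,\dots,\varepsilon)$,
$$\varepsilon^2D_\varepsilon^{-1}W(D_\varepsilon t)\longrightarrow t_2^2\partial_1\qquad(\varepsilon\to0).$$
So $\mathfrak g$ contains this field, and also
$$W'=[t_1\partial_2,t_2^2\partial_1]=2t_1t_2\partial_1-t_2^2\partial_2.$$
Since $[W',t_2^j\partial_1]=-(j+2)t_2^{j+1}\partial_1$, it contains every $t_2^j\partial_1$. By linear invariance, it contains $f(\langle\zeta,x\rangle)w$ for every polynomial $f$ and all $w\perp\zeta$.

Choose $\zeta$ not parallel to $\xi_1$, with $\langle\zeta,x_i\rangle\ne0$ for $i\ge2$. Choose $w\perp\zeta$ with $\langle w,\xi_1\rangle\ne0$. Polynomial interpolation then contradicts (A.5).

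Hence all homogeneous quadratic fields in $\mathfrak g$ have the form $\langle b,x\rangle x$. If $W\in\mathfrak g$ is homogeneous cubic, its partial derivatives have this form. Euler's identity gives $W=Q(x)x$ for a quadratic form $Q$. Then $\partial_jW=(\partial_jQ)x+Qe_j$ is parallel to $x$, which forces $Q=0$. So all third derivatives of fields in $\mathfrak g$ vanish. We obtain the algebra of $\mathrm{Proj}$ or $\mathrm{Aff}$. ∎

Let $L$ be the one of the four groups whose Lie algebra is $\mathfrak g$.

### A.4. Transformations near the identity

Consider a sequence of transformations $h_k$, each a homeomorphism between conull open sets. Call it *small* if $h_k\to\mathrm{id}$ and, on every ball, both $h_k$ and $h_k^{-1}$

- are defined for large $k$ and converge uniformly to the identity;
- for large $k$, send every configuration of $F$ lying in the ball into $F$.

Products and inverses of small sequences are small. Sequences tending to the identity in $H$ are small, by Lemma 1 and (A.2). So are sequences tending to the identity in $L$. Indeed, they have the form $\exp W_k$ with $W_k\to0$ in $\mathfrak g$. For large $k$, trajectories of $W_k$ from a given ball remain bounded for times in $[-1,1]$, and Bony's theorem applies.

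**Lemma 4.** *For every small sequence $(h_k)$ there are $l_k\to\mathrm{id}$ in $L$ such that, on each ball, $h_k=l_k$ for all large $k$.*

*Proof.* By the implicit function theorem, for large $k$ we can choose $l_k\to\mathrm{id}$ in $L$ with
$$\int_{B_1}\langle l_k^{-1}h_k(x)-x,W(x)\rangle\,dx=0\qquad\text{for all }W\in\mathfrak g.\tag{A.6}$$
Here $h_k$ is a parameter in $C(B_1,\mathbb R^p)$, and the derivative with respect to $l$ at the identity is minus the Gram matrix of $\mathfrak g$ in $L_2(B_1)$. Replace $h_k$ by $l_k^{-1}h_k$, and put
$$u_k=h_k-\mathrm{id},\qquad\bar u_k=h_k^{-1}-\mathrm{id},\qquad M_k(R)=\sup_{B_R}\max(|u_k|,|\bar u_k|).$$
We must show that $M_k(R)=0$ for large $k$.

For any normal, (A.3) gives
$$\sum_i\langle C\xi_i,u_k(z+bCx_i)\rangle\le\frac Kb\sum_i|u_k(z+bCx_i)|^2.\tag{A.7}$$
The same holds for $\bar u_k$. For large $k$, these inequalities hold simultaneously for all orthogonal $C$ and all $(z,b)$ in a given compact subset of $\mathbb R^p\times(0,\infty)$.

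*Step 1: the displacement on $B_1$ controls that on every ball.* Use the distinguished normal. There is a unit vector $e$ with $\langle e,x_i\rangle<0$ for $i\ge2$. Fix $b>0$ so small that $|e+bx_i|<1$ for these $i$. Choose rotations $C_1,\dots,C_p$ near the identity such that the $C_j\xi_1$ form a basis, and choose $\delta>0$, so that
$$z+bC_jx_i\in B_1\qquad\text{for }|z-e|\le2\delta,\ i\ge2,\ j\le p.$$

Let $|z-e|\le\delta$. Apply (A.7) to $u_k$ at $z$, and to $\bar u_k$ at $h_k(z)$. Since $\bar u_k(h_k(z))=-u_k(z)$, we obtain for large $k$
$$|\langle C_j\xi_1,u_k(z)\rangle|\le c\bigl(M_k(1)+|u_k(z)|^2\bigr),\qquad j=1,\dots,p,$$
with a fixed constant $c$. The quadratic term can be absorbed, because $u_k\to0$ uniformly on balls. Thus $|u_k(z)|\le c'M_k(1)$.

Rotating this construction covers the shell $1\le|z|\le1+\delta$ with the same constants, and the argument applies equally to $\bar u_k$. After rescaling, we have $M_k((1+\delta)R)\le c'M_k(R)$ for each $R$ and large $k$, where we may take $c'\ge1$. Consequently, for every $R$ there is $c_R$ with
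$$M_k(R)\le c_RM_k(1)\quad\text{for large }k.\tag{A.8}$$

It remains to prove that $\varepsilon_k=M_k(1)$ is eventually zero. Suppose otherwise. By (A.8), we may pass to a subsequence on which $\varepsilon_k>0$ and $u_k/\varepsilon_k$ converges weak* in $L_\infty$ of every ball, to a field $V$.

*Step 2: the weak limit is zero.* For $f\in L_1$ with bounded support,
$$\int f\,\bar u_k=-\int\bigl((h_k^{-1})_*f\bigr)\,u_k.$$
The functions $(h_k^{-1})_*f$ converge to $f$ in $L_1$ and have uniformly bounded supports for large $k$. Hence $\bar u_k/\varepsilon_k\to-V$ weak*.

Take any normal, set $b=1$ and $C=I$ in (A.7), and integrate over $z$ against a smooth compactly supported function $\rho\ge0$. The right side is $O(\varepsilon_k^2)$. Divide by $\varepsilon_k$ and pass to the limit, for both $u_k$ and $\bar u_k$. The two resulting inequalities show that the smooth field
$$x\longmapsto\int V(x+z)\rho(z)\,dz$$
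satisfies (A.4), so it belongs to $\mathfrak g$. Since $\mathfrak g$ is finite dimensional, letting $\rho$ approach a point mass gives $V\in\mathfrak g$. By (A.6), $V$ is orthogonal to $\mathfrak g$ on $B_1$. Therefore $V=0$.

*Step 3: the convergence is uniform.* Return to the distinguished normal. Let $z\in B_1$ and let $e$ be a unit vector. Multiply (A.7) by the nonnegative weight $1+\langle e,C\xi_1\rangle$. Average over $b$ uniform on $[1,2]$ and $C$ uniform on the orthogonal group.

The term $i=1$ becomes $\langle e,u_k(z)\rangle/p$. For $i\ge2$ we have $x_i\ne0$, so $bCx_i$ has a bounded density with compact support. Hence there is a bounded, compactly supported vector function $\kappa_e$ such that
$$\frac1p\langle e,u_k(z)\rangle\le\int\langle\kappa_e(y),u_k(z+y)\rangle\,dy+O(\varepsilon_k^2),$$
uniformly in $z\in B_1$.

The translates of $\kappa_e$ by points of $B_1$ form a compact subset of $L_1$. By Step 2, the integral is therefore $o(\varepsilon_k)$ uniformly in $z$. Taking $e=\pm e_1,\dots,\pm e_p$ gives $\sup_{B_1}|u_k|=o(\varepsilon_k)$. The same argument applies to $\bar u_k$. This contradicts the definition of $\varepsilon_k$. ∎

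### A.5. Identification of the group

Let $\bar L$ be whichever of $\mathrm{Mob}$ and $\mathrm{Proj}$ contains $L$, choosing $\mathrm{Mob}$ if $L=\mathrm{Sim}$.

**Lemma 5.** $H\subset\bar L$.

*Proof.* Fix $g\in H$. If similarities $s_k$ tend to the identity, then $(gs_kg^{-1})$ is small. By Lemma 4, for similarities $s$ near the identity there is $\theta(s)\in L$ agreeing with $gsg^{-1}$ on $B_2$. It is unique by analyticity, and $\theta(s)\to\mathrm{id}$ as $s\to\mathrm{id}$. The agreement holds on any prescribed ball once $s$ is close enough to the identity.

The map $\theta$ is a continuous local homomorphism of Lie groups, so it is smooth. For $x$ in the domain of $g$ and $s$ close enough to the identity,
$$g(sx)=\theta(s)g(x).$$
Taking $s$ to be a translation shows that $g$ is smooth. The same applies to $g^{-1}$. Differentiation shows that $g$ carries each infinitesimal similarity $W$ to a field $\theta'(W)\in\mathfrak g$. This is one and the same field on all components of the range of $g$.

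We identify $g$ near an arbitrary point of its domain. After composing with translations, assume that this point and its image are the origin. The image of the field $W_0(x)=x$ vanishes at 0 and has derivative $I$ there. So it equals $W_0+Q$, with $Q\in\mathfrak g$ homogeneous quadratic. Since $[W_0,Q]=Q$, the map $l=\exp(-Q)\in L$ carries $W_0+Q$ to $W_0$. Thus $lg$ commutes with dilations near the origin. Being differentiable, it equals an invertible linear map $M$ there.

If $\bar L=\mathrm{Proj}$, this shows that $g$ is locally in $\bar L$. If $\bar L=\mathrm{Mob}$, then for every skew matrix $J$, the matrix $MJM^{-1}$ is conformal and traceless, hence skew. So $M^{\mathsf T}M$ commutes with every rotation and is scalar. Again $g$ is locally in $\bar L$.

Finally, let $l_1,l_2\in\bar L$ represent $g$ near two points. By analyticity, both carry every infinitesimal similarity $W$ to $\theta'(W)$. Thus $l_2^{-1}l_1$ preserves the constant fields and $W_0$, and must be the identity. Hence $g$ is a single element of $\bar L$. ∎

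*Completion of the proof of Theorem 1.* We have $\mathrm{Sim}\subset G\subset\bar L$. Assume $G\ne\mathrm{Sim}$.

Suppose $\bar L=\mathrm{Mob}$. In the action on $\mathbb R^p\cup\{\infty\}$, the stabilizer of $\infty$ is $\mathrm{Sim}$, which is transitive on the other points. So $G$ is transitive and contains a full stabilizer. Therefore $G=\mathrm{Mob}$.

Suppose $\bar L=\mathrm{Proj}$. We first show that $G$ contains an affine map that is not a similarity. This is clear if $G\subset\mathrm{Aff}$. Otherwise take a nonaffine $g\in G$, and a nontrivial translation $\tau$ parallel to the hyperplane that $g$ sends to infinity. Then $g\tau g^{-1}$ is affine, has infinite order, and fixes an affine hyperplane pointwise. It is not a similarity.

By the singular value decomposition, $G$ contains a positive diagonal matrix that is not scalar. Dividing it by a conjugate under a transposition gives
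$$D_t=\operatorname{diag}(t,t^{-1},1,\dots,1)\in G\quad\text{for some }t>1.$$
Let $C_\vartheta$ be rotation through $\vartheta$ in the first two coordinates. As $\vartheta$ goes from $0$ to $\pi/2$, the largest singular value of $D_tC_\vartheta D_t$ goes continuously from $t^2$ to 1. So $G$ contains $D_r$ for $1\le r\le t^2$, and hence for all $r>0$. These matrices and the similarities generate $\mathrm{Aff}$.

The group $\mathrm{Aff}$ is the stabilizer in $\mathrm{Proj}$ of the hyperplane at infinity, and it is transitive on the other hyperplanes. As in the Möbius case, $G$ is therefore $\mathrm{Aff}$ or $\mathrm{Proj}$. ∎

## References

[1] Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* **32** 485–498.

[2] Boniver, F. and Lecomte, P. B. A. (2000). A remark about the Lie algebra of infinitesimal conformal transformations of the Euclidean space. *Bull. London Math. Soc.* **32** 263–266.

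[3] Bony, J.-M. (1969). Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier* **19** 277–304.

[4] Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Asso.* **118** 192–207.

[5] Dueck, J., Edelmann, D., Gneiting, T. and Richards, D. (2014). The affinely invariant distance correlation. *Bernoulli* **20** 2305–2330.

[6] Giblin, J. and Markovic, V. (2006). Classification of continuously transitive circle groups. *Geom. Topol.* **10** 1319–1346.

[7] Gieser, P. W. and Randles, R. H. (1997). A nonparametric test of independence between two vectors. *J. Amer. Statist. Assoc.* **92** 561–567.

[8] Kwakkel, F. and Tal, F. (2013). Homogeneous transformation groups of the sphere. arXiv:1309.0179.

[9] Le Roux, F. (2014). On closed subgroups of the group of homeomorphisms of a manifold. *J. Éc. polytech. Math.* **1** 147–159.

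[10] Móri, T. F. and Székely, G. J. (2019). Four simple axioms of dependence measures. *Metrika* **82** 1–16.

[11] Ogievetsky, V. I. (1973). Infinite-dimensional algebra of general covariance group as the closure of finite-dimensional algebras of conformal and linear groups. *Lett. Nuovo Cimento* **8** 988–990.

[12] Pan, W., Wang, X., Zhang, H., Zhu, H. and Zhu, J. (2020). Ball covariance: A generic measure of dependence in Banach space. *J. Amer. Statist. Assoc.* **115** 307–317.

[13] Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* **10** 441–451.

[14] Shi, H., Drton, M. and Han, F. (2022). Distribution-free consistent independence tests via center-outward ranks and signs. *J. Amer. Statist. Assoc.* **117** 395–410.

[15] Singer, I. M. and Sternberg, S. (1965). The infinite groups of Lie and Cartan. I. *J. Analyse Math.* **15** 1–114.

[16] Székely, G. J. and Rizzo, M. L. (2009). Brownian distance covariance. *Ann. Appl. Statist.* **3** 1236–1265.

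[17] Székely, G. J. and Rizzo, M. L. (2012). On the uniqueness of distance covariance. *Statist. Probab. Lett.* **82** 2278–2282.

[18] Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35** 2769–2794.

[19] Zhu, L., Xu, K., Li, R. and Zhong, W. (2017). Projection correlation between two random vectors. *Biometrika* **104** 829–843.
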